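\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\one}{\mathbf{1}_p}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Identifiability and stability of a skew-$t$ single-index mixed-effects model under unknown survey selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Pati and Bandyopadhyay proved that their skew-$t$ single-index mixed-effects model is identifiable from the population distribution when the covariates fill a convex set and the degrees of freedom are an integer between 4 and 100. We show that the same parameters can be recovered from a selected sample whose inclusion probabilities are unknown. These probabilities may contain an arbitrary factor depending on all responses, and any finite number of factors depending on the covariates and on all but one direction of the responses. Three conditions are together necessary and sufficient: the degrees of freedom are finite, the mean vector takes at least two values, and the ranking of the covariate values determines the index direction. The Gaussian and skew-normal versions of the model are therefore not identifiable in this setting. On bounded parameter sets we also prove a Lipschitz inverse bound, which needs no smoothness of the selection mechanism. Both results follow from the location of the complex singularities of the skew-$t$ density.
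\end{abstract}

\noindent\textbf{Keywords:} Identifiability, Informative Sampling, Single-Index Model, Skew-$t$ Distribution

\section{Introduction}

National health surveys record two measures of periodontal disease at many sites in each mouth: pocket depth (PD) and clinical attachment level (CAL). To analyze such data from the National Health and Nutrition Examination Survey (NHANES), \citet{LPB} combined a monotone single index with random effects and residuals that are jointly skew-$t$ (ST). Their Theorem 1 states that all parameters are identifiable under four assumptions. The covariate support is bounded and convex with an interior point (A1), the link is continuous and increasing (A2), the index vector has unit length (A3), and the degrees of freedom $\nu$ belong to $\{4,\dots,100\}$ (A4).

Four obstacles separate that theorem from its intended use. First, it concerns the population distribution, whereas a survey reveals the distribution among people who were sampled, examined and retained for analysis. Supplied weights need not account for participation that depends on oral health itself. Second, many risk factors are binary, which violates (A1). Third, $\nu$ is fitted as a continuous parameter, contrary to (A4). Last, uniqueness alone does not say how close two parameter values are when their distributions are close.

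We address all four, and the first and the last require most of the work. The contributions are the following.
\begin{enumerate}[(1)]
\item We prove that all parameters are identifiable from the selected subjects alone, under a large nonparametric class of unknown selection mechanisms. No weights, response rates or population covariate distribution are used. The mechanism is restricted only on an arbitrarily small ball of response values.
\item We give necessary and sufficient conditions (Theorem~\ref{thm:id}). They cover every $\nu\in(1,\infty]$, which is the whole range on which the model is defined, every bounded design, and even one site per subject. Two distinct mean vectors suffice to remove the selection.
\item We bound the distance between parameter values by a constant times the $L_1$ distance between their sample distributions (Theorem~\ref{thm:stab}). The constant is uniform over selection mechanisms that may be merely measurable.
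\end{enumerate}

\subsection{Literature Review}

Single-index models were identified on convex supports by \citet{LK}; see also \citet{BDJ}. \citet{Ich} and \citet{HH} treated discrete covariates through overlap of the index ranges. For monotone links, the description of the index by ranks is due to \citet{Han}, and \citet{CL} studied the resulting identified set. Our design condition (B3) reformulates this idea, and we claim no novelty for it. \citet{CHT} identified ST laws with non-integer degrees of freedom from their tail exponents and tail constants. Hence, in the absence of selection, relaxing (A1) and (A4) needs only known ideas. Unknown selection can alter the tails arbitrarily, so neither moments nor observed tails can be used here.

The sample distribution under informative sampling was studied by \citet{PKR}. \citet{MDG} identified scalar normal and $t$ models, and mixtures of them, under parametric monotone missingness when response rates are observed. \citet{Qiu} used unbounded density ratios when selection probabilities are bounded below. Selection that factors into a function of the covariates and a function of the response cancels from odds ratios \citep{LQ,Chen,GZN}, although in normal regression this identifies only some combinations of the parameters. The closest work we know is \citet{Zhang}, who showed that additive noise models can be largely identified when selection depends on a scalar response alone. We allow interactions between covariates and responses in the selection, need only two designs, and obtain a quantitative bound.

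We borrow the odds-ratio cancellation from this literature. The removal of unknown functions by repeated differencing comes from the classical proof of the Darmois--Skitovich theorem \citep{KLR}. Our use of limits is related to identification at infinity \citep{Cham}, and factors that omit one response recall the no self-censoring model \citep{MST}. The main new step is Lemma~\ref{lem:rigid}: the ratio of two distinct translates of the model's ST density determines the density and both translations, globally and to first order.

Section~\ref{sec:meth} states the model and the theorems. Section~\ref{sec:app} specializes them to mixed discrete and continuous designs, and Section~\ref{sec:conc} discusses their limits. All proofs are in the supplementary material that follows.

\section{Methodology}\label{sec:meth}

Fix the number of sites $n\ge1$ and put $p=2n$. A subject has an $n\times q$ design matrix $\X$ and a response $\Y\in\R^p$ that stacks PD and CAL. In the population, the model of \citet{LPB} is
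\begin{equation}\label{eq:model}
\Y=\theta(\X)+\one b+\epsilon,\qquad
\theta(\X)=\begin{pmatrix}g(\X\beta)\\ a\,g(\X\beta)\end{pmatrix},
\end{equation}
where $g$ applies a link $g^\star$ to each coordinate, and
\begin{equation}\label{eq:noise}
b=h(\nu)\delta+U^{-1/2}(\delta|Z_0|+dZ_1),\qquad \epsilon=\sigma U^{-1/2}Z .
\end{equation}
Here $Z_0,Z_1\in\R$ and $Z\in\R^p$ are standard normal, and $U$ is gamma with shape and rate $\nu/2$. They are independent of each other and of $\X$. The constant $h(\nu)=-\sqrt{2/\pi}\,\E U^{-1/2}$ centers $b$. For $\nu=\infty$ we set $U=1$, which gives the skew-normal and Gaussian models.

The parameter is $\vartheta=(a,\beta,g^\star,\delta,d^2,\sigma^2,\nu)$. The parameter space $\Theta$ is given by $a,\delta\in\R$, $\|\beta\|=1$, $d^2\ge0$, $\sigma^2>0$ and $1<\nu\le\infty$, with $g^\star:\R\to\R$ continuous and strictly increasing. Thus (A2) and (A3) are part of the model.

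Let $\mathcal X$ be any nonempty bounded set of designs, and let $S\subset\R^q$ be the closure of the set of their rows. Write $m(x)=g^\star(\beta^\top x)$, and let $f(y\mid\X)$ be the population density of $\Y$. Parameters that differ only in the values of $g^\star$ outside $\beta^\top S$ are regarded as equal. A prime always marks a second parameter value.

\subsection{The Selection Mechanism}

A subject with design $\X$ and response $y$ enters the sample with probability $\pi(\X,y)$, where $\pi$ is measurable. The observable object is the sample density
\[
f_s(y\mid\X)=\frac{\pi(\X,y)f(y\mid\X)}{\int\pi(\X,z)f(z\mid\X)\,dz}.
\]
Some restriction on $\pi$ is unavoidable. Otherwise, taking $\pi$ proportional to $f'$ and $\pi'$ proportional to $f$ confounds any two parameter values.

Call a measurable function $A:\R^p\to\R$ \emph{cylindrical} if, for some $v\ne0$, we have $A(y+tv)=A(y)$ for all $y$ and $t$. Fix an open ball $W\subset\R^p$, however small. We call $\pi$ \emph{admissible} if it is positive on $\mathcal X\times W$ and
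\begin{equation}\label{eq:adm}
\log\pi(\X,y)=B(y)+\sum_{k=1}^{K}A_k(\X,y),\qquad \X\in\mathcal X,\ y\in W,
\end{equation}
where $B$ is measurable and every $A_k(\X,\cdot)$ is cylindrical. The functions, their directions and the finite number $K$ are all unknown. The directions and $K$ may vary with $\X$. Outside $W$ the mechanism is arbitrary and may vanish.

The class contains $\pi\equiv1$ and every positive product $s_0(\X)s(y)$. Since $p\ge2$, it contains every positive $H(\X,\gamma^\top y)$ with $H$ and $\gamma$ unknown, including logistic and probit selection. It also contains every positive mechanism
\[
\pi(\X,y)=s(y)\prod_{k=1}^p s_k(\X,y_{-k}),
\]
where $y_{-k}$ omits the $k$th response. In this last example, $\log\pi$ may contain every interaction among $\X,y_1,\dots,y_p$ except the one that involves all of them.

\subsection{Identifiability}

The following conditions concern the true parameter only.
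\begin{enumerate}[1.]
\item The degrees of freedom are finite. (B1)
\item The mean vector $\theta(\X)$ takes at least two values on $\mathcal X$. (B2)
\item The vector $\beta$ is the only unit vector $\gamma$ such that $\gamma^\top x\ge\gamma^\top\tilde x$ whenever $x,\tilde x\in S$ and $\beta^\top x\ge\beta^\top\tilde x$. (B3)
\end{enumerate}
Under (B1), the shared scale $U$ couples all responses in a way that cylindrical factors cannot imitate. Condition (B2) provides two designs between which $B$ cancels. Condition (B3) says that no other direction is compatible with the ranking of $S$.

\begin{theorem}\label{thm:id}
Let $\vartheta\in\Theta$.
\begin{enumerate}[(a)]
\item Assume (B1), (B2) and (B3). Let $\vartheta'\in\Theta$, and let $\pi,\pi'$ be admissible. If $(\vartheta,\pi)$ and $(\vartheta',\pi')$ give the same sample distribution for every $\X\in\mathcal X$, then $\vartheta'=\vartheta$. Moreover, for each $\X$, the functions $\pi(\X,\cdot)$ and $\pi'(\X,\cdot)$ are proportional almost everywhere.
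\item If any of (B1), (B2) and (B3) fails, there are $\vartheta'\ne\vartheta$ and everywhere positive admissible $\pi,\pi'$ such that $\pi f=\pi'f'$ on $\mathcal X\times\R^p$.
\item If there is known to be no selection, $\vartheta$ is identifiable in $\Theta$ if and only if (B3) holds.
\end{enumerate}
\end{theorem}

Theorem 1 of \citet{LPB} is a special case of (a), with $\pi=\pi'\equiv1$. Indeed, (A4) implies (B1). Under (A1), $S-S$ contains a ball about the origin, which gives (B3), and $m$ takes infinitely many values, which gives (B2).

For a random design with support $\mathcal X$, it is enough that the sample distributions agree for almost every $\X$. A set of full measure is dense in $\mathcal X$, so restricting to it changes neither $S$ nor (B2).

\subsection{Stability}

Now let $\X$ be random with support $\mathcal X$, for example with its distribution among selected subjects. Let $x$ be a uniformly chosen row of $\X$. For $K\ge0$ and $M\ge1$, let $\mathcal M(K,M)$ be the set of pairs $(\vartheta,\pi)$ such that
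\[
\max\Big\{|a|,\ |\delta|,\ d^2,\ \sigma^2,\ \sigma^{-2},\ \nu,\ (\nu-1)^{-1},\ \sup_S|m|\Big\}\le M,
\]
$\pi$ satisfies \eqref{eq:adm} with at most $K$ cylindrical terms, and
\begin{equation}\label{eq:lower}
\pi(\X,y)\ge M^{-1}\int\pi(\X,z)f(z\mid\X)\,dz,\qquad \X\in\mathcal X,\ y\in W.
\end{equation}
Condition \eqref{eq:lower} is relative to the overall inclusion rate, so small sampling fractions are allowed. For the index direction we use a quantitative form of (B3).
\begin{enumerate}[1.]
\setcounter{enumi}{3}
\item The difference quotients of $g^\star$ on $\beta^\top S$ are bounded away from zero. There are a linear subspace $E\not\subset\beta^\perp$ and a nonempty set $S_0\subset S$ with two properties. Near each $x_0\in S_0$, the law of $x$ dominates a positive multiple of Lebesgue measure on $x_0+E$. The differences of points of $S_0$ with equal index span $\beta^\perp$. (B4)
\end{enumerate}
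In applications, $E$ is the space of the continuous covariates.

\begin{theorem}\label{thm:stab}
Let $\vartheta$ satisfy (B1) and (B2). There is a constant $C$, depending only on $\vartheta$, the law of $\X$, $W$, $K$ and $M$, with the following property. If $(\vartheta,\pi)$ and $(\vartheta',\pi')$ belong to $\mathcal M(K,M)$ and
\[
\mathcal D=\E\int_W|f_s(y\mid\X)-f_s'(y\mid\X)|\,dy,
\]
then
\[
|a-a'|+|\delta-\delta'|+|d^2-d'^2|+|\sigma^2-\sigma'^2|+|\nu-\nu'|+\E|m(x)-m'(x)|\le C\,\mathcal D .
\]
If (B4) also holds, then $\|\beta-\beta'\|\le C\,\mathcal D$.
\end{theorem}

The power of $\mathcal D$ cannot be improved, since changing $\sigma^2$ alone with $\pi=\pi'\equiv1$ gives $\mathcal D=O(|\sigma^2-\sigma'^2|)$. By the theorem, an $L_1$ rate for the sample density, attained by an estimator or a posterior on $\mathcal M(K,M)$, passes to the parameters without loss.

\section{Application: Mixed Discrete and Continuous Designs}\label{sec:app}

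Call $x-\tilde x$ a tie if $x,\tilde x\in S$ have the same index. Any $\gamma$ as in (B3) is orthogonal to all ties, and (B2) excludes $\gamma=-\beta$. Hence (B3) holds whenever (B2) holds and the ties span $\beta^\perp$.

Split the covariates into continuous variables and indicators, with $\beta=(\beta_c,\beta_d)$ and $\beta_c\neq0$. Suppose the continuous variables range over an open convex set $O$, both in the reference category and when any one indicator is switched on. Suppose also that every coordinate of $\beta_d$ is smaller in absolute value than the length of the interval $\beta_c^\top O$. The ties within the reference category span the continuous directions orthogonal to $\beta_c$, and each indicator supplies one more independent tie. Thus (B2) and (B3) hold. So does (B4), if the continuous variables have positive continuous densities on $O$ in these categories and $g^\star$ has a positive continuous derivative.

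Some overlap is needed. For $S=[0,1]\times\{0,1\}$, condition (B3) fails when $0<|\beta_1|<|\beta_2|$, because a small rotation of $\beta$ then preserves the ranking. By Theorem~\ref{thm:id}(c), the model is then unidentifiable even without selection.

When the number of sites varies, or when $B$ differs between strata such as age groups, the theorems apply within each stratum of fixed $n$. One stratum satisfying the conditions identifies all finite-dimensional parameters.

\section{Conclusion}\label{sec:conc}

Finite degrees of freedom were introduced into model \eqref{eq:model} for robustness. They also make it identifiable under every admissible selection mechanism, given (B2) and (B3), and no parameter value with $\nu=\infty$ has this property.

The results rely on a correctly specified ST population model with continuous responses. The constant in Theorem~\ref{thm:stab} comes from compactness and is not explicit, and we do not construct an estimator. Selection through a latent variable that shares the scale $U$, as in the second simulation of \citet{LPB}, need not be admissible. Such mechanisms, and responses rounded to whole millimeters, remain to be studied.

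\appendix
\section*{Supplementary Material}

\section{Skewed Distributions}

Put $e=\one/\sqrt p$, $\omega^2=\sigma^2+pd^2$, $\lambda=\sqrt p\,\delta$ and $\mu(\X)=\theta(\X)+h(\nu)\delta\one$. By \eqref{eq:noise},
\begin{equation}\label{eq:rep}
\Y-\mu(\X)\stackrel{d}{=}U^{-1/2}\{(\lambda|Z_0|+\omega Z_1)e+\sigma Z_\perp\},
\end{equation}
where $Z_\perp$ is an independent standard normal vector in $e^\perp$.

Let $\mathcal C$ be the vector space of finite sums of cylindrical functions. It contains the constants. If $\nu=\infty$, the coordinates of \eqref{eq:rep} in an orthonormal basis containing $e$ are independent, with positive bounded densities. Since $p\ge2$,
\begin{equation}\label{eq:SN}
\log f(\cdot\mid\X)\in\mathcal C\qquad\text{when }\nu=\infty .
\end{equation}

For finite $\nu$, define $\eta=(\kappa,r,c,\alpha)\in(2,\infty)\times(0,\infty)^2\times\R$ by
\[
\kappa=\frac{\nu+p+1}{2},\qquad r=\nu\sigma^2,\qquad c=\frac{\sigma^2}{\omega^2+\lambda^2},\qquad \alpha=\frac{\lambda\sqrt c}{\omega}.
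\]
The original parameters are smooth functions of $\eta$, through
\begin{equation}\label{eq:inv}
\nu=2\kappa-p-1,\qquad \sigma^2=r/\nu,\qquad \omega^2=\sigma^2/(c+\alpha^2),\qquad \lambda=\alpha\omega/\sqrt c .
\end{equation}
Write $u=e^\top y$. The vector $U^{-1/2}(Z_0,Z_1,Z_\perp)$ is spherical Student-$t$ in dimension $p+1$. Hence the density of \eqref{eq:rep} is proportional to
\[
\int_0^\infty\Big\{\nu+s^2+\frac{(u-\lambda s)^2}{\omega^2}+\frac{\|y-ue\|^2}{\sigma^2}\Big\}^{-\kappa}ds .
\]
With $\xi=\sigma s\sqrt{\omega^2+\lambda^2}/\omega-\alpha u$ we have $\sigma^2\{s^2+(u-\lambda s)^2/\omega^2\}=cu^2+\xi^2$. Therefore $f(y\mid\X)$ equals $\phi_\eta(y-\mu(\X))$ times a constant depending only on $\eta$, where
\begin{equation}\label{eq:phi}
\phi_\eta(y)=\int_{-\alpha u}^\infty(Q+\xi^2)^{-\kappa}d\xi=Q^{1/2-\kappa}G_\kappa\big(\alpha u/\sqrt Q\big),
\end{equation}
\[
Q=r+\|y-ue\|^2+cu^2,\qquad G_\kappa(z)=\int_{-z}^\infty(1+\xi^2)^{-\kappa}d\xi .
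\]
The function $\phi_\eta$ is positive and bounded, and
\begin{equation}\label{eq:even}
\phi_\eta(y)+\phi_\eta(-y)=2G_\kappa(0)\,Q^{1/2-\kappa}.
\end{equation}

Put $L_\eta=\log\phi_\eta$. For $\psi=(\eta,\mu_1,\mu_2)$, with $\mu_1,\mu_2\in\R^p$, define
\[
\Lambda_\psi(y)=L_\eta(y-\mu_1)-L_\eta(y-\mu_2).
\]
This is a smooth function of $(\psi,y)$. Write $\Delta_vT(y)=T(y+v)-T(y)$. Call $T$ \emph{flat} if $\Delta_vT(y)\to0$ as $\|y\|\to\infty$, for every $v$.

\begin{lemma}\label{lem:flat}
The function $L_\eta$ and its first partial derivatives in $\eta$ are flat. The function $\Lambda_\psi$ and its first partial derivatives in $\psi$ are real-analytic in $y$ and vanish at infinity.
\end{lemma}

\begin{proof}
Let $z=u/\sqrt Q$, so that $L_\eta=(1/2-\kappa)\log Q+\log G_\kappa(\alpha z)$. We have
\[
\partial_r\log Q=1/Q,\qquad \partial_c\log Q=z^2,\qquad \partial_rz=-z/(2Q),\qquad \partial_cz=-z^3/2.
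\]
So $L_\eta$ and each of its first derivatives in $\eta$ is a constant multiple of $\log Q$ plus a real-analytic function of $(z,1/Q)\in\R^2$. This pair stays in a compact set, and the gradients in $y$ of $\log Q$, $z$ and $1/Q$ are $O(1/\|y\|)$. Hence these functions are real-analytic, and their gradients in $y$ vanish at infinity. Both assertions follow, using the mean value theorem.
\end{proof}

We next continue \eqref{eq:phi} to complex arguments. Let $\ell_+=\max(\ell,0)$ and $\mathbb H=\{\zeta\in\mathbb C:\re\zeta\ge0,\ \zeta\ne0\}$. For $\ell\in\R$ and $\kappa>2$, using principal branches, define
\[
J(\zeta,\ell,\kappa)=\int_\ell^\infty(\zeta+\xi^2-\ell_+^2)^{-\kappa}d\xi,\qquad \zeta\notin(-\infty,0].
\]
We have $\xi^2-\ell_+^2\ge0$ on the range of integration, and $\ell_+^2$ is continuously differentiable. Thus $J$ is continuously differentiable in all its arguments, and $J$ and its first partial derivatives are holomorphic in $\zeta$.

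\begin{lemma}\label{lem:J}
Fix $\kappa>2$.
\begin{enumerate}[(a)]
\item For fixed $\ell$, as $\zeta\to0$ in $\mathbb H$, $\zeta^{k}J$ tends to a positive constant, where $k=\kappa-1/2$ if $\ell\le0$ and $k=\kappa-1$ if $\ell>0$. In particular, $|J|\to\infty$.
\item In the same limit, $\zeta\,\partial_\zeta J/J$ tends to a nonzero constant, while $\zeta\,\partial_\ell J/J$ and $\zeta\,\partial_\kappa J/J$ tend to zero.
\item There is $\varepsilon>0$, depending only on $\kappa$, such that $J(\zeta,\ell,\kappa)\ne0$ for $\zeta\in\mathbb H$ whenever $\ell=0$ or $|\im\zeta|\le\varepsilon\ell^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the inequality $|\zeta+s|\ge(|\zeta|+s)/\sqrt2$ for $\zeta\in\mathbb H$ and $s\ge0$, and the scaling relation
\begin{equation}\label{eq:scale}
J(s^2\zeta,s\ell,\kappa)=s^{1-2\kappa}J(\zeta,\ell,\kappa),\qquad s>0.
\end{equation}

First, \eqref{eq:scale} reduces (a) to $\ell\in\{0,-1,1\}$. For positive $\zeta$, and hence by continuation, $J(\zeta,0,\kappa)=G_\kappa(0)\zeta^{1/2-\kappa}$. Also
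\[
J(\zeta,-1,\kappa)=2G_\kappa(0)\zeta^{1/2-\kappa}-\int_1^\infty(\zeta+\xi^2)^{-\kappa}d\xi,
\]
and the last integral is bounded on $\mathbb H$. Since $|1-(1+s)^{-1/2}|\le s$ and $\kappa>2$,
\[
J(\zeta,1,\kappa)=\frac12\int_0^\infty(\zeta+s)^{-\kappa}(1+s)^{-1/2}ds=\frac{\zeta^{1-\kappa}}{2(\kappa-1)}+O(|\zeta|^{2-\kappa}).
\]

Second, $\partial_\zeta J=-\kappa J(\zeta,\ell,\kappa+1)$, so (a) gives the first limit in (b). Differentiating \eqref{eq:scale} at $s=1$ gives $2\zeta\partial_\zeta J+\ell\partial_\ell J=(1-2\kappa)J$. Thus $\partial_\ell J/J$ stays bounded if $\ell\ne0$. If $\ell=0$, then $\partial_\ell J=-\zeta^{-\kappa}$ and $\partial_\ell J/J=O(|\zeta|^{-1/2})$. For the last derivative, fix $0<\rho<\min(1,\kappa-2)$. The bound $|\log z|\le C(|z|^{-\rho}+|z|^\rho)$ on $\mathbb H$ yields
\[
|\partial_\kappa J|\le C\{J(|\zeta|,\ell,\kappa+\rho)+J(|\zeta|,\ell,\kappa-\rho)\}=O(|\zeta|^{-k-\rho}).
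\]
This proves (b).

Last, (c) is clear for $\ell=0$, and otherwise \eqref{eq:scale} reduces it to $\ell=\pm1$. By (a), there is $\rho_0>0$ such that $J\ne0$ for $\zeta\in\mathbb H$ with $|\zeta|\le\rho_0$. Take $\varepsilon=\rho_0\sin(1/\kappa)$. If $\zeta\in\mathbb H$, $|\zeta|>\rho_0$ and $|\im\zeta|\le\varepsilon$, then $|\arg(\zeta+s)|\le1/\kappa$ for every $s\ge0$. The integrand then has positive real part, so $J\ne0$.
\end{proof}

\section{Identifiability Theorem}

\begin{lemma}\label{lem:diff}
\begin{enumerate}[(a)]
\item A flat function with a nonzero period is constant.
\item Let $F$ be real-analytic on $\R^p$ and vanish at infinity. If $\Delta_{v_1}\cdots\Delta_{v_N}F=0$ almost everywhere on a ball, with all $v_k\ne0$, then $F\equiv0$. In particular, $F\equiv0$ if $F$ agrees almost everywhere on $W$ with a member of $\mathcal C$.
\end{enumerate}
\end{lemma}

\begin{proof}
A function that has a nonzero period and vanishes at infinity is zero. If $T$ is flat and periodic, this applies to every $\Delta_vT$, which proves (a).

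In (b), the equation holds on all of $\R^p$ by analyticity. Thus $\Delta_{v_2}\cdots\Delta_{v_N}F$ has period $v_1$ and vanishes at infinity, so it is zero. Repeating the argument gives $F\equiv0$. For the last assertion, suppose $F=\sum_{k=1}^NA_k$ almost everywhere on $W$, and take $v_k$ in a direction along which $A_k$ is constant. The differences commute, so their product annihilates the sum. If the $v_k$ are short enough, it annihilates $F$ almost everywhere on a smaller ball.
\end{proof}

Lemma~\ref{lem:diff} will show that the sample determines $\Lambda_\psi$. Recovering $\psi$ takes more than heavy tails. For example, if $f_0$ is a Student-$t$ density and $f_1(y)\propto f_0(y-v)f_0(y+v)$, then $f_1(y-v)/f_1(y+v)=f_0(y-2v)/f_0(y+2v)$. The next lemma excludes such coincidences within the model.

\begin{lemma}\label{lem:rigid}
Let $\psi=(\eta,\mu_1,\mu_2)$ with $\mu_1\ne\mu_2$.
\begin{enumerate}[(a)]
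\item If $\Lambda_{\psi'}\equiv\Lambda_\psi$, then $\psi'=\psi$.
\item If a real vector $\dot\psi$ satisfies $\dot\psi^\top\nabla_\psi\Lambda_\psi\equiv0$, then $\dot\psi=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{First, we locate the singularities.} Choose a unit vector $v\perp e$ such that $\mu_1-\mu_2\in\operatorname{span}(e,v)$. Decompose
\[
y=ue+tv+w,\qquad \mu_j=u_je+t_jv+w_j,\qquad w,w_j\in\{e,v\}^\perp .
\]
Then $w_1=w_2$ and $(u_1,t_1)\ne(u_2,t_2)$. When $p=2$, all the $w$'s are zero. For fixed $(u,w)$, formula \eqref{eq:phi} gives
\[
\phi_j(t):=\phi_\eta(y-\mu_j)=J(\zeta_j(t),\ell_j,\kappa),\qquad \zeta_j(t)=(t-t_j)^2+R_j^2,\qquad \ell_j=-\alpha(u-u_j),
\]
where $R_j>0$ is defined by
\begin{equation}\label{eq:R}
R_j^2=r+\|w-w_j\|^2+c_\pm(u-u_j)^2,\qquad c_\pm=c+(\mp\alpha)_+^2>0 ,
\end{equation}
and the sign is that of $u-u_j$. The function $\phi_j$ is holomorphic in the strip $|\im t|<R_j$, because $\re\zeta_j>0$ there. Put $\tau_j=t_j+iR_j$.

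Fix $w$ and a bound $T$. For all sufficiently large $|u|$, the following two properties hold.
\begin{enumerate}[(i)]
\item Let $|\re\tau|\le T$ and $0<\im\tau\le R_j$, and let $t$ approach $\tau$ vertically from below. If $\tau=\tau_j$, then $|\phi_j(t)|\to\infty$. Otherwise $\zeta_j(\tau)\in\mathbb H$, and $\phi_j(t)$ has a finite nonzero limit.
\item We have $\tau_1\ne\tau_2$. For each $j$, the inequality $R_j\le R_{3-j}$ holds throughout at least one of the two half-lines of large $|u|$, and this choice of direction does not depend on $w$.
\end{enumerate}
For (i), note that $\re\zeta_j(\tau)\ge0$, and that $\zeta_j(\tau)=0$ only for $\tau=\tau_j$. In that case Lemma~\ref{lem:J}(a) applies. In the other case,
\[
|\im\zeta_j(\tau)|=2|\re\tau-t_j|\im\tau=O(|u|)
\]
uniformly in $\tau$, whereas $\ell_j$ is either zero or has square of order $u^2$. So Lemma~\ref{lem:J}(c) applies. For (ii), use $R_1^2-R_2^2=c_\pm\{(u-u_1)^2-(u-u_2)^2\}$. If $u_1\ne u_2$, this is nonzero, with opposite signs on the two half-lines. If $u_1=u_2$, it vanishes and $t_1\ne t_2$.

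\emph{Second, we prove (a).} We have $\mu_1'\ne\mu_2'$. Otherwise $\Lambda_\psi\equiv0$, so $L_\eta$ would be periodic and therefore constant, by Lemmas~\ref{lem:flat} and \ref{lem:diff}(a). Define the primed quantities with the same $e$ and $v$. Property (i) holds for them as well, since its proof did not use $w_1=w_2$.

If $w_1'\ne w_2'$, restrict $w$ to the dense set where $\|w-w_1'\|\ne\|w-w_2'\|$. By \eqref{eq:R}, we then have $\tau_1'\ne\tau_2'$ for large $|u|$, whichever coordinate distinguishes $\mu_1'$ from $\mu_2'$. Take $T$ larger than all $|t_j|$ and $|t_j'|$, and let $R=\min(R_1,R_2,R_1',R_2')$. The identity
\begin{equation}\label{eq:cross}
\phi_1(t)\phi_2'(t)=\phi_2(t)\phi_1'(t)
\end{equation}
holds for real $t$, and hence in the strip $|\im t|<R$.

Let $\tau$ be any of $\tau_1,\tau_2,\tau_1',\tau_2'$ with imaginary part $R$, and approach it from below. By (i), a side of \eqref{eq:cross} is unbounded exactly when $\tau$ is the singular point of one of its factors. This happens on at least one side, and hence on both:
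\[
\tau\in\{\tau_1,\tau_2'\}\cap\{\tau_2,\tau_1'\}.
\]
Since $\tau_1\ne\tau_2$ and $\tau_1'\ne\tau_2'$, either $\tau=\tau_1=\tau_1'$ or $\tau=\tau_2=\tau_2'$. It follows that $R=\min(R_1,R_2)$, and that $\tau_j=\tau_j'$ whenever $R_j\le R_{3-j}$.

By (ii), for each $j$ we obtain $t_j=t_j'$ and, for all $u$ in a half-line,
\[
r+\|w-w_j\|^2+c_\pm(u-u_j)^2=r'+\|w-w_j'\|^2+c_\pm'(u-u_j')^2 .
\]
These quadratics in $u$ have the same minimizer, so $u_j=u_j'$. They also have the same minimum, for a dense set of $w$, so $w_j=w_j'$. Thus $\mu_j=\mu_j'$ for $j=1,2$.

Now $L_\eta-L_{\eta'}$ is flat with period $\mu_1-\mu_2$, so $\phi_\eta$ and $\phi_{\eta'}$ are proportional. The rate of decay in \eqref{eq:even} gives $\kappa=\kappa'$. Then $Q$ and $Q'$ are proportional, and they are equal because both have coefficient one on $\|y-ue\|^2$. Evaluating at $u=0$ shows that $\phi_\eta=\phi_{\eta'}$. As $G_\kappa$ is strictly increasing, $\alpha=\alpha'$.

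\emph{Last, we prove (b).} A dot denotes differentiation in the direction $\dot\psi$, with $e$, $v$ and $y$ fixed. The function
\[
\dot\phi_j=\dot\zeta_j\,\partial_\zeta J+\dot\ell_j\,\partial_\ell J+\dot\kappa\,\partial_\kappa J
\]
is holomorphic in $|\im t|<R_j$. The hypothesis gives $\dot\phi_1\phi_2=\dot\phi_2\phi_1$ for real $t$, and hence in the common strip.

Fix $j$ and $w$, take $u$ in the half-line where $R_j\le R_{3-j}$, and let $t$ approach $\tau_j$ from below. By (i) and (ii), $\dot\phi_{3-j}/\phi_{3-j}$ has a finite limit. Hence $\zeta_j\dot\phi_j/\phi_j\to0$. By Lemma~\ref{lem:J}(b), this limit is a nonzero multiple of $\dot\zeta_j(\tau_j)$. Therefore
\[
0=\dot\zeta_j(\tau_j)=-2iR_j\dot t_j+\dot r-2(w-w_j)^\top\dot w_j+\dot c_\pm(u-u_j)^2-2c_\pm(u-u_j)\dot u_j .
\]
The imaginary part gives $\dot t_j=0$. The real part vanishes on a half-line of $u$ for every $w$, which gives $\dot u_j=0$ and $\dot w_j=0$. Thus $\dot\mu_1=\dot\mu_2=0$.

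The flat function $\dot L=\dot\eta^\top\nabla_\eta L_\eta$ now has period $\mu_1-\mu_2$, so it is constant. Differentiating the logarithm of \eqref{eq:even} shows that
\[
-\dot\kappa\log Q+(1/2-\kappa)(\dot r+\dot cu^2)/Q
\]
is constant in $y$. The second term is bounded, so $\dot\kappa=0$. Letting $t\to\infty$ with $u$ fixed shows that the constant is zero, so $\dot r=\dot c=0$. What remains of $\dot L$ is $\dot\alpha u$ times a positive function. This is constant only if $\dot\alpha=0$.
\end{proof}

\begin{lemma}\label{lem:index}
The function $m$ on $S$ determines $\beta$, and $g^\star$ on $\beta^\top S$, if and only if (B3) holds. Under (B3), $m$ is not constant.
\end{lemma}

\begin{proof}
If $m=m'$ on $S$, strict monotonicity of the links shows that $\beta$ and $\beta'$ rank $S$ identically. So (B3) gives $\beta'=\beta$, and the links agree on $\beta^\top S$. If $m$ is constant, then $\gamma=-\beta$ violates (B3).

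Conversely, let $\gamma\ne\beta$ violate (B3). If $\gamma=-\beta$, then $\beta^\top S$ is a single point $t_0$, and $-\beta$ with the link $t\mapsto g^\star(t+2t_0)$ reproduces $m$. Otherwise put $\beta'=(\beta+\gamma)/\|\beta+\gamma\|\ne\beta$. This vector has the same ties and the same strict inequalities on $S$ as $\beta$. Hence $\beta'^\top x\mapsto\beta^\top x$ is an increasing bijection between two compact subsets of $\R$. Extend it linearly across the bounded gaps and with slope one on the two unbounded ones. The extension $\chi$ is an increasing bijection of $\R$, so it is continuous. The vector $\beta'$ with the link $g^\star\circ\chi$ reproduces $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
First, we prove (a). Take any $\X_1\in\mathcal X$. By (B2) there is $\X_2$ with $\theta(\X_2)\ne\theta(\X_1)$. Put $\psi=(\eta,\mu(\X_1),\mu(\X_2))$, which is defined by (B1). The term $B$ in \eqref{eq:adm} cancels from the ratio of the sample densities, and so
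\begin{equation}\label{eq:ratio}
\log\frac{f_s(y\mid\X_1)}{f_s(y\mid\X_2)}=\Lambda_\psi(y)+A(y),\qquad y\in W,
\end{equation}
for some $A\in\mathcal C$.

Suppose that $\nu'=\infty$. By \eqref{eq:SN}, the corresponding log ratio for $(\vartheta',\pi')$ agrees on $W$ with a member of $\mathcal C$. Lemmas~\ref{lem:flat} and \ref{lem:diff}(b) then give $\Lambda_\psi\equiv0$. This makes $L_\eta$ periodic, hence constant, which is false. Thus $\nu'<\infty$, and \eqref{eq:ratio} has a primed counterpart. The same two lemmas give $\Lambda_\psi-\Lambda_{\psi'}\equiv0$, and Lemma~\ref{lem:rigid}(a) gives $\psi=\psi'$.

By \eqref{eq:inv}, the values of $\nu,\sigma^2,d^2,\delta$ agree. Since $\X_1$ was arbitrary, $\theta=\theta'$ on $\mathcal X$. By continuity, $m=m'$ and $am=a'm$ on $S$. Lemma~\ref{lem:index} identifies $\beta$ and $g^\star$, and $a=a'$ because $m\not\equiv0$. Finally, $f=f'>0$ gives the proportionality of $\pi$ and $\pi'$.

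Second, we prove (b). If (B3) fails, use Lemma~\ref{lem:index} with $\pi=\pi'\equiv1$. If (B1) or (B2) fails, let $\vartheta'$ differ from $\vartheta$ only in $\sigma^2$. Put $\pi=\varepsilon f'$ and $\pi'=\varepsilon f$, with $\varepsilon>0$ so small that both are at most one. Then $\pi f=\pi'f'$. If (B1) fails, both mechanisms are admissible by \eqref{eq:SN}. If (B2) fails, they are admissible because they do not depend on $\X$.

Last, we prove (c). Necessity is Lemma~\ref{lem:index}. Under (B3), the mean $\E(\Y\mid\X)=\theta(\X)$ determines $\beta$, $g^\star$ and $a$ as above. Put $V=\sigma^2/U$. For a unit vector $v\perp e$,
\[
\E\exp\{i(se+tv)^\top(\Y-\theta(\X))\}=\E\big[\exp(is\sqrt p\,b-s^2V/2)\exp(-t^2V/2)\big].
\]
For fixed $s$, this is the Laplace transform at $t^2/2$ of a finite complex measure. Uniqueness of Laplace and Fourier transforms therefore determines the joint law of $(b,V)$. The law of $V$ is inverse gamma with parameters $\nu/2$ and $\nu\sigma^2/2$, or the point mass at $\sigma^2$ if $\nu=\infty$. It determines $\nu$ and $\sigma^2$. Given $V$, the third central moment and the variance of $b$ are
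\[
(V/\sigma^2)^{3/2}\sqrt{2/\pi}\,(4/\pi-1)\,\delta^3
\qquad\text{and}\qquad
(V/\sigma^2)\{d^2+(1-2/\pi)\delta^2\}.
\]
These determine $\delta$ and then $d^2$.
\end{proof}

\section{Stability Theorem}

Let $W$ have radius $2\rho$, and let $W_0$ be the concentric ball of radius $\rho$. Put $N=4K+1$. For $\mathbf v=(v_1,\dots,v_N)$ with every $\|v_k\|=\rho/N$, write $D_{\mathbf v}=\Delta_{v_1}\cdots\Delta_{v_N}$. These tuples form a compact set.

\begin{lemma}\label{lem:lip}
Let $\Psi$ be a compact set of values of $\psi$, and let $\varepsilon>0$. There is $C$ such that
\[
\|\psi-\psi'\|\le C\int_{W_0}|D_{\mathbf v}(\Lambda_\psi-\Lambda_{\psi'})|\,dy
\]
for every such $\mathbf v$ and all $\psi,\psi'\in\Psi$ with $\|\mu_1-\mu_2\|\ge\varepsilon$.
\end{lemma}

\begin{proof}
Otherwise there are $\mathbf v_k$ and $\psi_k\ne\psi_k'$ for which the integral is $o(\|\psi_k-\psi_k'\|)$. Along a subsequence, $\mathbf v_k\to\mathbf v$, $\psi_k\to\psi$ and $\psi_k'\to\psi'$, and $(\psi_k-\psi_k')/\|\psi_k-\psi_k'\|$ tends to a unit vector $\dot\psi$. The limit $\psi$ has $\mu_1\ne\mu_2$.

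If $\psi\ne\psi'$, then $D_{\mathbf v}(\Lambda_\psi-\Lambda_{\psi'})=0$ on $W_0$. Lemmas~\ref{lem:flat} and \ref{lem:diff}(b) give $\Lambda_\psi\equiv\Lambda_{\psi'}$, contrary to Lemma~\ref{lem:rigid}(a).

If $\psi=\psi'$, then $(\Lambda_{\psi_k}-\Lambda_{\psi_k'})/\|\psi_k-\psi_k'\|$ converges to $\dot\psi^\top\nabla_\psi\Lambda_\psi$ uniformly on compact sets. So $D_{\mathbf v}$ annihilates this limit on $W_0$. The same two lemmas show that the limit is identically zero, contrary to Lemma~\ref{lem:rigid}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Constants may change from line to line. The bounds defining $\mathcal M(K,M)$ place all values of $\psi$ and $\psi'$ in one compact set. Put
\[
D(\X)=\int_W|f_s(y\mid\X)-f_s'(y\mid\X)|\,dy,
\]
so that $\mathcal D=\E D(\X)$. By (B2), the law of $\theta(\X)$ has at least two support points. Hence there is $\varepsilon>0$ such that, for every $\X_1\in\mathcal X$,
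\begin{equation}\label{eq:sep}
\mathbb P\{\|\theta(\X)-\theta(\X_1)\|\ge\varepsilon\}\ge\varepsilon .
\end{equation}

First, we compare two designs with $\|\theta(\X_1)-\theta(\X_2)\|\ge\varepsilon$. By \eqref{eq:lower} and \eqref{eq:phi}, all sample densities are bounded below on $W$ by one positive constant. Thus $|\log f_s-\log f_s'|\le C|f_s-f_s'|$ on $W$. Subtract the primed version of \eqref{eq:ratio} from the unprimed one. The function $A-A'$ is a sum of at most $4K$ cylindrical functions and a constant, so some $D_{\mathbf v}$ annihilates it. On $W_0$, the operator $D_{\mathbf v}$ is a signed sum of $2^N$ translations that stay within $W$. Hence
\[
\int_{W_0}|D_{\mathbf v}(\Lambda_\psi-\Lambda_{\psi'})|\,dy\le C\{D(\X_1)+D(\X_2)\},
\]
and Lemma~\ref{lem:lip} gives
\[
\|\eta-\eta'\|+\|\mu(\X_1)-\mu'(\X_1)\|\le C\{D(\X_1)+D(\X_2)\}.
\]

Second, we average $\X_2$ over the event in \eqref{eq:sep}, on which the conditional mean of $D(\X_2)$ is at most $\mathcal D/\varepsilon$. Averaging over $\X_1$ then gives
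\[
\|\eta-\eta'\|+\E\|\mu(\X)-\mu'(\X)\|\le C\mathcal D .
\]
By \eqref{eq:inv}, the quantities $\nu,\sigma^2,d^2,\delta$ and $h(\nu)\delta$ are Lipschitz functions of $\eta$ on the compact set in question. This bounds their differences, as well as $\E\|\theta(\X)-\theta'(\X)\|$, by $C\mathcal D$. In particular, $\mathcal E:=\E|m(x)-m'(x)|\le C\mathcal D$. Moreover,
\[
|a-a'|\,\E|m(x)|\le\E|am(x)-a'm'(x)|+M\mathcal E\le C\mathcal D,
\]
and $\E|m(x)|>0$ by (B2). This proves the first assertion.

Last, assume (B4). We show that $\|\beta-\beta'\|\le C\mathcal E$. Choose pairs $x_l,\tilde x_l\in S_0$, for $l=0,\dots,q-1$, such that the differences $z_l=\tilde x_l-x_l$ span $\beta^\perp$ and $z_0=0$. Choose a unit vector $\iota\in E$ with $\beta^\top\iota>0$. There are a ball $O\subset E$ about zero and $t_0>0$ such that the law of $x$ dominates a fixed positive multiple of Lebesgue measure on each of $x_l+O$ and $\tilde x_l+t\iota+O$, for $|t|\le t_0$. We claim that
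\begin{equation}\label{eq:flip}
|t|\le t_0\quad\text{and}\quad t\,\beta'^\top(z_l+t\iota)\le0\qquad\Longrightarrow\qquad |t|\le C\mathcal E .
\end{equation}
To see this, move from $x_l+w$ to $\tilde x_l+t\iota+w$, where $w\in O$. The change in $m$ has the sign of $t$ and size at least $|t|/C$. The change in $m'$ is zero or has the opposite sign. So the values of $|m-m'|$ at the two points sum to at least $|t|/C$. Integrating over $O$ proves \eqref{eq:flip}.

Take $t=-c_0\,\beta'^\top z_l$, where $0<c_0\le1$ and $c_0\max_l\|z_l\|\le t_0$. Then
\[
t\,\beta'^\top(z_l+t\iota)=-c_0(\beta'^\top z_l)^2(1-c_0\beta'^\top\iota)\le0,
\]
so $|\beta'^\top z_l|\le C\mathcal E$ for every $l$. The projection of $\beta'$ on $\beta^\perp$ therefore has norm at most $C\mathcal E$. Since both vectors have unit length,
\[
\min(\|\beta-\beta'\|,\|\beta+\beta'\|)\le C\mathcal E .
\]
It remains to treat the case $\|\beta+\beta'\|\le C\mathcal E$. If $\beta'^\top\iota>0$, then $\beta^\top\iota\le\|\beta+\beta'\|\le C\mathcal E$. If $\beta'^\top\iota\le0$, then \eqref{eq:flip} with $l=0$ gives $t_0\le C\mathcal E$. In both cases $\mathcal E$ is bounded below by a positive constant, and $\|\beta-\beta'\|\le2\le C\mathcal E$.
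\end{proof}

\end{document}
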